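# Skewness and Kurtosis Limit DCT Decorrelation in KANs for Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Discrete Cosine Transform (DCT) has been proposed as a remedy for the ill-conditioning that autocorrelated lags cause in Kolmogorov–Arnold Networks (KANs). We ask how much ill-conditioning remains after the transform, and answer this for a single-layer KAN on a non-Gaussian linear time series. As the look-back window grows, any fixed number of DCT coefficients become independent Gaussians. Nevertheless, the exact Hessian does not approach that of independent inputs. We determine all its limiting outlying eigenvalues, uniformly in the spline grid size. Two are the eigenvalues of a $2\times2$ matrix built from the skewness and kurtosis of the innovations. The others are determined by the signed canonical correlations between past and future. The first two persist under every delocalized transform that decorrelates the inputs exactly, and their ratio can be arbitrarily large even for an independent series. We also show that neither the finite fourth moment nor the bounded grid range can be dropped in general, and we remove the range restriction for smooth strongly log-concave innovations.

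## I. Introduction

A KAN [1] places a trainable spline on each edge of a network. With one layer it is an additive model, and gradient descent on the squared loss is governed by a fixed Hessian. Wang, Siegel, Liu and Hou [2] bounded the effective condition number of this Hessian independently of the grid size, for independent uniform inputs.

Forecasting inputs are lags of one series and are therefore dependent. Zeng, Wang and Wang [3] modeled this dependence by a covariance-transfer closure, under which it enters the Hessian only through the input correlation matrix $R$. They proposed DCT-KAN, which applies the DCT and standardizes each coefficient in order to bring $R$ close to the identity.

This leaves open whether decorrelation restores the Hessian of independent inputs. For Gaussian series, exact decorrelation does. For other series the central limit theorem suggests the same answer, because each DCT coefficient averages the whole window. However, a window of length $p$ has about $p^2$ pairs of coefficients. Dependence of size $1/p$ in each pair can move an eigenvalue by a constant.

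We show that this happens and compute the effect. Let the innovations have skewness $\gamma$ and kurtosis $\beta$, and let $\pi_-\le\pi_+$ be the eigenvalues of

$$
\Pi=\begin{pmatrix}1&\gamma/\sqrt2\\ \gamma/\sqrt2&(\beta-1)/2\end{pmatrix}. \tag{1}
$$

For a first-order autoregression with coefficient $\rho$, the condition number of DCT-KAN with orthonormalized edge bases approaches

$$
\frac{\max\{\pi_+,(1+\rho)^{-1}\}}{\min\{\pi_-,(1+\rho)^{-1}\}} \tag{2}
$$

as the window grows and then the grid is widened and refined. For independent exponential observations this equals $10.4$. The same KAN without the DCT has condition number $1$.

Our contributions are the following.

- We replace the closure by an expansion of the exact Hessian that holds in operator norm. It needs only four moments and is uniform over all edge functions on a bounded range (Theorem 1).
- We show that all delocalized whitening transforms have the same limiting condition number, which is $\pi_+/\pi_-$ for wide, fine grids (Theorem 2). For the DCT we find every limiting outlier, for any summable filter without spectral zeros (Theorem 3).
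- We examine the role of the tails (Theorem 4). With smooth strongly log-concave innovations, the limits hold for all square-integrable edge functions. With power tails, the DCT of an independent series has unbounded condition number under grid extension, for every $p\ge2$.

## II. Background

### A. KANs and Nonlinear Correlation

A single-layer KAN with inputs $Y_0,\dots,Y_{p-1}$ computes $\sum_k g_k(Y_k)$. As in [2], [3], we omit the SiLU term. Near-cancellation among the summands is known in statistics as concurvity [4].

Guo and Zhang [5] proved that, for pairwise Gaussian inputs, the extreme values of

$$
\frac{\operatorname{Var}\sum_k g_k(Y_k)}{\sum_k\operatorname{Var}g_k(Y_k)} \tag{3}
$$

over all square-integrable $g_k$ are $\lambda_{\min}(R)$ and $\lambda_{\max}(R)$. They proved the same for nested sums of i.i.d. variables. We evaluate these extremes for inputs that are only asymptotically pairwise Gaussian, and obtain different values.

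### B. Transforms of Stationary Series

The linear part of the problem has been studied in adaptive filtering. Beaufays [6] found the limiting eigenvalue spread $1+\rho$ for the standardized DCT of a first-order autoregression with $\rho\ge0$. Zhao, Man, Khoo and Wu [7] treated second-order autoregressions. Chan and Strang [8] described the limiting spectrum of circulant-preconditioned Toeplitz matrices through a Hankel–Toeplitz eigenproblem. Appendix D-A adapts their idea to the DCT, using its Toeplitz-plus-Hankel structure [9].

On the nonlinear side, the closest work concerns functionals of the periodogram [10], [11], [12]. It is known there that a fourth-cumulant term enters the asymptotic variance of a weighted sum of one fixed function of the ordinates. A condition number requires an estimate that is uniform over $p$ separately chosen functions. The Edgeworth expansion of Faÿ [12, Theorem 1] has error $O(1/p)$ per pair under four moments, which is the size of the effect itself. We instead estimate the whole matrix of pairwise characteristic functions in operator norm. This argument uses no trigonometric structure.

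## III. Conditioning of KANs After Decorrelation

### A. Problem Setup and Notation

Let $x_t=\sum_{n\in\mathbb Z}\psi_n\varepsilon_{t-n}$ and $\mathbf X=(x_t,\dots,x_{t-p+1})^\top$.

**Assumption 1 (Innovations).** The $\varepsilon_j$ are i.i.d. with mean $0$ and variance $1$. Their characteristic function satisfies $|\varphi(z)|=O(|z|^{-\nu})$ as $|z|\to\infty$, for some $\nu>0$.

Every density of bounded variation satisfies the decay condition. Put $\gamma=\mathbb E\varepsilon^3$ and $\beta=\mathbb E\varepsilon^4$. We assume $\beta<\infty$ except in Theorem 4(ii) and (iii).

**Assumption 2 (Filter).** $\sum_n|\psi_n|<\infty$, and $\hat\psi(\omega)=\sum_n\psi_ne^{-in\omega}$ has no real zeros.

Both assumptions are in force throughout. Write $f=|\hat\psi|^2$, $\Gamma_n=\operatorname{Cov}(x_0,x_n)$ and $T_p=\operatorname{Cov}(\mathbf X)$. The DCT matrix is

$$
U_{kj}=d_k\cos\big(\omega_k(j+\tfrac12)\big),\qquad \omega_k=\pi k/p,\qquad 0\le k,j<p,
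$$

where $d_0=p^{-1/2}$ and $d_k=(2/p)^{1/2}$ for $k\ge1$. The input of DCT-KAN is $\mathbf Y=D^{-1/2}U\mathbf X$, where $D$ is the diagonal part of $UT_pU^\top$.

Let $Z$ be standard normal, and let $h_1(y)=y$ and $h_2(y)=(y^2-1)/\sqrt2$. Fix $L>0$. Let $\mathcal F_L$ be the space of functions that are square-integrable on $[-L,L]$ and constant on each of the two remaining half-lines.

For a closed subspace $\mathcal S\subseteq\mathcal F_L$, let $\theta_i$ be the norm of the projection of $h_i$ onto $\mathcal S$ in $L^2(Z)$. We call $\mathcal S$ *admissible* if it contains the constants, is invariant under $y\mapsto-y$, and has $\theta_1\theta_2>0$. Splines of degree at least two on any symmetric grid, with inputs clipped to $[-L,L]$, form an admissible space. So does $\mathcal F_L$. As $L\to\infty$ and the mesh tends to zero, $\theta_1,\theta_2\to1$.

The *normalized Hessian* $\widehat M$ is the self-adjoint operator with Rayleigh quotient (3), where each $g_k$ ranges over $\mathcal S$ modulo constants. It is the Hessian of half the mean squared error after each edge basis is centered and orthonormalized. Let $\alpha_-\le1\le\alpha_+$ be the infimum and supremum of (3). Independent inputs give $\widehat M=I$, and the closure of [3] predicts $\widehat M=R\otimes I$.

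The following elementary fact links $\widehat M$ to the Hessian $M$ in B-spline coefficients. It is the bound of [3] on the first non-degenerate eigenvalue $\lambda_p(M)$, made exact by replacing $\lambda_{\min}(R)$ with $\alpha_-$.

**Proposition 1.** *Let $\mathbf b$ be a finite basis of $\mathcal S$ whose elements sum to $1$. If all the Gram matrices $\mathbb E[\mathbf b(Y_k)\mathbf b(Y_k)^\top]$ have their spectra in $[\mu_-,\mu_+]$, then $\alpha_-\mu_-\le\lambda_p(M)\le\alpha_-\mu_+$.*

*Proof.* See Appendix A. $\square$

### B. The Exact Hessian for Delocalized Inputs

Consider any inputs $Y_k=\sum_ja_{kj}\varepsilon_j$, where $A=(a_{kj})$ has $p$ rows of unit length and countably many columns. Define

$$
R=AA^\top,\qquad P=(a_{kj}^2),\qquad \delta=\sup_{k,j}|a_{kj}|,\qquad r^2=\max_k\sum_{l\ne k}R_{kl}^2 .
$$

**Theorem 1 (Operator-norm expansion).** *Suppose that, as $p\to\infty$,*

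$$
\|R\|=O(1),\qquad r\to0,\qquad \delta^2\log p\to0. \tag{4}
$$

*For $g_k\in\mathcal F_L$, put $u_k=\mathbb E[g_k(Z)h_1(Z)]$, $v_k=\mathbb E[g_k(Z)h_2(Z)]$ and $\|g\|^2=\sum_k\operatorname{Var}g_k(Z)$. Then $\sum_k\operatorname{Var}g_k(Y_k)=(1+o(1))\|g\|^2$, and*

$$
\operatorname{Var}\sum_kg_k(Y_k)=\|g\|^2+u^\top(R-I)u+\sqrt2\,\gamma\,u^\top AP^\top v+\frac{\beta-3}{2}|P^\top v|^2+o(1)\|g\|^2 . \tag{5}
$$

*Both error terms are uniform over $(g_k)\in\mathcal F_L^{\,p}$.*

*Proof.* See Appendix B. $\square$

No smoothness of the $g_k$ is required. The grid size may therefore grow with $p$ at any rate.

### C. Limiting Condition Number

Let $\pi_-(\mathcal S)\le1\le\pi_+(\mathcal S)$ be the eigenvalues of

$$
\Pi_{\mathcal S}=\begin{pmatrix}1&\theta_1\theta_2\gamma/\sqrt2\\ \theta_1\theta_2\gamma/\sqrt2&1+\theta_2^2(\beta-3)/2\end{pmatrix}.
$$

This matrix equals $\Pi$ when $\theta_1=\theta_2=1$.

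**Theorem 2 (Exact decorrelation).** *Let $\mathbf Y=W\mathbf X$, where the $p\times p$ matrices $W$ satisfy $WT_pW^\top=I$ and $\max_{k,j}W_{kj}^2=o(1/\log p)$. Then, uniformly over admissible $\mathcal S\subseteq\mathcal F_L$,*

$$
\alpha_\pm=\pi_\pm(\mathcal S)+o(1).
$$

*In particular, for fixed $\mathcal S$, the condition number $\alpha_+/\alpha_-$ tends to $1$ if and only if $\gamma=0$ and $\beta=3$.*

*Proof.* See Appendix C. $\square$

The DCT decorrelates only approximately, and this produces further outliers. On $\ell^2(\mathbb N_0)$, let $T=(\Gamma_{i-j})$ and $H=(\Gamma_{i+j+1})$. Then $T$ is the covariance of both the past $(x_0,x_{-1},\dots)$ and the future $(x_1,x_2,\dots)$, and $H$ is their cross-covariance. Let $\sigma_1,\sigma_2,\dots$ be the nonzero eigenvalues of the compact operator $T^{-1/2}HT^{-1/2}$. Their absolute values are the canonical correlations between past and future.

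**Theorem 3 (Spectrum of DCT-KAN).** *Let $\mathcal L$ be the list consisting of $\pi_-(\mathcal S)$, $\pi_+(\mathcal S)$, two copies of each number*

$$
1-\theta_1^2\,\frac{\sigma_n}{1+\sigma_n},
$$

*and infinitely many copies of $1$. For DCT-KAN and each fixed $i$, the $i$-th smallest eigenvalue of $\widehat M$ differs by $o(1)$ from the $i$-th smallest member of $\mathcal L$. The same holds for the $i$-th largest. The errors are uniform over admissible $\mathcal S\subseteq\mathcal F_L$. In particular,*

$$
\alpha_-=\min\mathcal L+o(1),\qquad \alpha_+=\max\mathcal L+o(1).
$$

For infinite-dimensional $\mathcal S$, eigenvalues are understood as min–max values.

*Proof.* See Appendix D. $\square$

### D. The Role of the Tails

Let $\alpha_\pm^*$ be the extremes of (3) over all $g_k\in L^2(Y_k)$. These are the quantities studied in [5].

**Theorem 4 (Tails).**

*(i) Suppose that $\varepsilon$ has density $e^{-V}$, with $V\in C^2$ and $0<\inf V''\le\sup V''<\infty$. Then $\alpha_\pm^*$ converge to the values given for $\alpha_\pm$ in Theorems 2 and 3, with $\theta_1=\theta_2=1$.*

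*(ii) Let $x_t=\varepsilon_t$. Suppose that, for some $m>2$, $\mathbb E|\varepsilon|^m=\infty$ while all lower moments are finite. Then DCT-KAN has $\alpha_-^*=0$ for every $p\ge2$. Consequently, for fixed $p$ and spline degree, $\alpha_+/\alpha_-\to\infty$ as $L\to\infty$ and the mesh tends to zero.*

*(iii) Let $x_t=\varepsilon_t$ and $\mathbb E\varepsilon^4=\infty$. Then DCT-KAN has $\alpha_+\to\infty$ as $p\to\infty$, for every fixed admissible $\mathcal S$.*

*Proof.* See Appendix E. $\square$

When $m>4$, part (ii) and Theorem 3 both apply. The limits of a long window and a wide grid then do not commute.

### E. Discussion

Parseval's identity explains the kurtosis term. For an independent series and a delocalized orthogonal transform, $\sum_kY_k^2=|\mathbf X|^2$ has variance $(\beta-1)p$. Each $Y_k$ is nearly Gaussian, so $\sum_k\operatorname{Var}Y_k^2$ is about $2p$. The ratio is the lower right entry of $\Pi$. Skewness couples this energy to the window mean. Theorems 1 and 2 show that no other choice of edge functions gives a more extreme ratio in the limit.

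The matrix $\Pi$ is the covariance matrix of $(h_1(\varepsilon),h_2(\varepsilon))$. Its determinant $(\beta-1-\gamma^2)/2$ is half the slack in Pearson's inequality $\beta\ge1+\gamma^2$. Thus $\pi_-$ is small when this inequality is nearly tight, as for innovations close to two-valued, and $\pi_+$ is large when the kurtosis is large.

Under gradient flow, an error component with eigenvalue $\lambda$ decays as $e^{-\lambda t}$. By (5), edge functions orthogonal to $h_1$ and $h_2$ have normalized curvature $1+o(1)$, however rapidly they oscillate. On a bounded grid range, the remaining imbalance therefore lies in the linear and quadratic components.

Delocalization is needed in Theorem 2. For a first-order autoregression, the oldest lag and the $p-1$ later innovations are independent. Standardizing them is a sparse whitening transform with $\widehat M=I$. Two transforms with $R=I$ can therefore have very different condition numbers.

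## IV. Worked Examples

The values in this section are computed from the theorems. We report no training experiments.

For $x_t=\rho x_{t-1}+\varepsilon_t$, let $\mathbf a$ be the first column of $T$. Then $H=\rho\,\mathbf a\mathbf a^\top/\Gamma_0$ and $\mathbf a^\top T^{-1}\mathbf a=\Gamma_0$. The only possible nonzero $\sigma_n$ is thus $\rho$, and Theorem 3 gives (2). The Gaussian row of Table I recovers the value in [6].

**Table I.** Limiting condition number $\alpha_+/\alpha_-$ of DCT-KAN on a first-order autoregression ($p\to\infty$, then $\theta_1,\theta_2\to1$).

| Standardized innovation | $\gamma$ | $\beta$ | $\pi_-$ | $\pi_+$ | $\rho=0$ | $\rho=0.8$ |
|---|---|---|---|---|---|---|
| Gaussian | 0 | 3 | 1 | 1 | 1 | 1.8 |
| Uniform | 0 | 1.8 | 0.4 | 1 | 2.5 | 2.5 |
| Laplace | 0 | 6 | 1 | 2.5 | 2.5 | 4.5 |
| Student $t_5$ | 0 | 9 | 1 | 4 | 4 | 7.2 |
| Exponential | 2 | 9 | 0.438 | 4.562 | 10.4 | 10.4 |
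| $\pm\sqrt{0.99}+0.1Z$, with a fair sign | 0 | 1.040 | 0.0199 | 1 | 50.3 | 50.3 |

For $x_t=\varepsilon_t+\vartheta\varepsilon_{t-1}$ with $0<|\vartheta|<1$, the only nonzero entry of $H$ is $H_{00}=\vartheta$, and $(T^{-1})_{00}=1$. Hence $\sigma_1=\vartheta$. The outlier $(1+\vartheta)^{-1}$ diverges as $\vartheta\to-1$, so the DCT also leaves a nearly over-differenced series ill-conditioned.

The experiments in [3] use Gaussian innovations, for which $\Pi=I$. They therefore do not test the effect of skewness or kurtosis.

## V. Conclusion

We determined the limiting spectrum of the normalized Hessian of single-layer DCT-KAN without a closure approximation. One family of outliers comes from the correlation between past and future, and exact whitening removes it. The other comes from skewness and kurtosis, and no delocalized whitening transform removes it. Our results concern the population Hessian of one layer on a linear process. Deeper networks and nonlinear processes are not covered.

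## Appendix A: Proof of Proposition 1

Let $\mathcal Z$ be the space of coefficient vectors whose edge functions are constants summing to zero. It has dimension $p-1$ and lies in $\ker M$. Hence $\lambda_p(M)$ is the minimum Rayleigh quotient of $M$ on $\mathcal Z^\perp$.

Given $\mathbf c\perp\mathcal Z$, add an element of $\mathcal Z$ so that all edge functions have the same mean $\bar g$. This preserves the quadratic form and does not decrease the norm. Since $\alpha_-\le1$,

$$
\mathbf c^\top M\mathbf c\ge p^2\bar g^2+\alpha_-\sum_k\operatorname{Var}g_k(Y_k)\ge\alpha_-\sum_k\mathbb Eg_k(Y_k)^2\ge\alpha_-\mu_-|\mathbf c|^2 .
$$

Conversely, take a centered minimizer of (3) and project its coefficient vector onto $\mathcal Z^\perp$. The result $\mathbf c\ne0$ satisfies $\mathbf c^\top M\mathbf c=\alpha_-\sum_k\operatorname{Var}g_k(Y_k)\le\alpha_-\mu_+|\mathbf c|^2$. $\square$

## Appendix B: Proof of Theorem 1

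Constants $C,c>0$ do not depend on $p$ or on the $g_k$. We take $p$ large enough that $r\le0.01$. We use three standard facts about operator norms.

- If $|X_{kl}|\le X'_{kl}$ for all $k,l$, then $\|X\|\le\|X'\|$.
- Deleting the diagonal at most doubles the norm.
- By Schur's test, $\|X\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

The last fact gives

$$
\big\|(|X_{kl}|^2)\big\|\le\max_k|X_{k\cdot}|\;\max_l|X_{\cdot l}| , \tag{6}
$$

where rows and columns carry the Euclidean norm. The matrix $P$ has row sums $1$ and column sums at most $\|A\|^2=\|R\|$, so $\|P\|\le C$. Each row of $P$ has Euclidean norm at most $\delta$.

### A. Marginals

There is $b>0$ with $|\varphi(z)|\le(1+z^2)^{-b}$ for all real $z$. This follows from the unit variance near $0$ and from Assumption 1 near infinity. In between, $|\varphi|<1$ because the law is not a lattice law. By concavity of the logarithm,

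$$
\prod_j|\varphi(z_j)|\le(1+B)^{-(b/B)\sum_jz_j^2}\qquad\text{whenever }\sup_jz_j^2\le B. \tag{7}
$$

Let $\varphi_k$ be the characteristic function of $Y_k$. For small $\delta$,

$$
|\varphi_k(s)|\le(1+\delta^2s^2)^{-b/\delta^2}\le(1+bs^2/2)^{-2}.
$$

Also $\varphi_k(s)\to e^{-s^2/2}$ uniformly in $k$, by Lindeberg's theorem. Fourier inversion shows that the densities $q_k$ of $Y_k$ converge to the normal density, uniformly in $k$ and in the argument.

The density ratio on $[-L,L]$ and the ratios of the two tail probabilities therefore tend to $1$ uniformly. Since $\operatorname{Var}g=\min_a\mathbb E(g-a)^2$,

$$
\operatorname{Var}g(Y_k)=(1+o(1))\operatorname{Var}g(Z)\quad\text{uniformly in $k$ and }g\in\mathcal F_L. \tag{8}
$$

This subsection used only two moments.

### B. Fourier Representation

Write $g\in\mathcal F_L$ as a constant plus $g^0+a\mathbf 1_{y>0}$, with $g^0$ supported in $[-L,L]$. Define

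$$
\hat g(s)=\int g^0(y)e^{-isy}\,dy+\frac a{is},\qquad w(s)=1+|s|^{-1}.
$$

Both $\|g^0\|_{L^1}$ and $|a|$ are at most $C(\operatorname{Var}g(Z))^{1/2}$. Hence the vector $\hat{\mathbf g}(s)=(\hat g_k(s))_k$ satisfies $|\hat{\mathbf g}(s)|\le Cw(s)\|g\|$.

Let $K(s,t)$ be the $p\times p$ matrix with zero diagonal and

$$
K_{kl}(s,t)=\mathbb Ee^{isY_k+itY_l}-\varphi_k(s)\varphi_l(t),\qquad k\ne l.
$$

The estimates below show that $\|K(s,t)\|w(s)w(t)$ is integrable. It follows that

$$
\sum_{k\ne l}\operatorname{Cov}\big(g_k(Y_k),g_l(Y_l)\big)=\frac1{4\pi^2}\iint\hat{\mathbf g}(s)^\top K(s,t)\,\hat{\mathbf g}(t)\,ds\,dt. \tag{9}
$$

For integrable edge functions, (9) is Fourier inversion. In general, replace $\mathbf 1_{y>0}$ by $e^{-\epsilon y}\mathbf 1_{y>0}$, whose transform is $(\epsilon+is)^{-1}$, and let $\epsilon\downarrow0$ by dominated convergence.

Set $K^0(s,t)=e^{-(s^2+t^2)/2}\Lambda^0(s,t)$, where

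$$
\Lambda^0=-st(R-I)-\frac{i\gamma}2\big(st^2AP^\top+s^2tPA^\top\big)+\frac{\beta-3}4s^2t^2PP^\top .
$$

The integral $(2\pi)^{-1}\int\hat g_k(s)(is)^ne^{-s^2/2}ds$ equals $u_k$ for $n=1$ and $\sqrt2\,v_k$ for $n=2$. Replacing $K$ by $K^0$ in (9) thus gives exactly the three middle terms of (5). In view of (8), it remains to prove

$$
\iint\|K(s,t)-K^0(s,t)\|\,w(s)w(t)\,ds\,dt\to0. \tag{10}
$$

### C. The Central Region

Choose $z_0>0$ so that $\ell=\log\varphi$ is $C^4$ and $|\ell''+1|\le0.01$ on $|z|\le z_0$. In this subsection, $|s|+|t|\le z_0/\delta$.

Put $\eta=\ell''+1$ and $\xi(z)=\int_0^z\eta$. Then $\xi(z)=-i\gamma z^2/2+O(|z|^3)$. For $|z|+|z'|\le z_0$,

$$
\ell(z+z')-\ell(z)-\ell(z')=\int_0^z\!\!\int_0^{z'}\ell''(x+y)\,dy\,dx=-zz'+z\xi(z')+z'\xi(z)+\zeta(z,z'). \tag{11}
$$

Here $\zeta$ is the double integral of $\eta(x+y)-\eta(x)-\eta(y)$. That expression is itself a double integral of $\ell^{(4)}$. Therefore $|\zeta(z,z')|\le C|zz'|^2$, and

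$$
\zeta(z,z')=\tfrac14z^2z'^2\,(\beta-3+o(1))\qquad\text{as }z,z'\to0.
$$

Sum (11) over $j$ with $z=sa_{kj}$ and $z'=ta_{lj}$. This gives

$$
K_{kl}=\varphi_k(s)\varphi_l(t)\,(e^{\Lambda_{kl}}-1), \tag{12}
$$

where $\Lambda$ is the off-diagonal part of

$$
-stR+sA\,\xi(tA)^\top+t\,\xi(sA)A^\top+E,\qquad E_{kl}=\sum_j\zeta(sa_{kj},ta_{lj}), \tag{13}
$$

and $\xi$ acts entrywise. We need four estimates. Write $\varpi=|st|(1+|s|)(1+|t|)$.

First, the bound on $\ell''+1$ and $r\le0.01$ give

$$
|\log\varphi_k(s)+s^2/2|\le0.005|s|^2,\qquad |\Lambda_{kl}|\le0.01(|s|^2+|t|^2). \tag{14}
$$

Second, $|\xi(tA)|\le C|t|^2P$ and $|E|\le C|st|^2PP^\top$ entrywise. Hence

$$
\|\Lambda\|\le C\varpi. \tag{15}
$$

Third, fix $(s,t)$. Then $|\xi(tA)+i\gamma t^2P/2|\le o(1)P$ and $|E-(\beta-3)s^2t^2PP^\top/4|\le o(1)PP^\top$ entrywise. The diagonal entries of $AP^\top$ and $PP^\top$ are at most $\delta$ in absolute value. Hence

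$$
\|\Lambda-\Lambda^0\|\to0. \tag{16}
$$

Fourth, we apply (6) to each term of (13). The rows and columns of $R-I$ have norm at most $r$. The rows of $A\xi(tA)^\top$ have norm at most $C|t|^2$. Each of its columns is $A$ applied to a row of $\xi(tA)$, so it has norm at most $C\delta|t|^2$. The third term is symmetric to this one. The rows and columns of $PP^\top$ have norm at most $C\delta$. Hence

$$
\big\|(|\Lambda_{kl}|^2)\big\|\le C(r^2+\delta)\varpi^2 . \tag{17}
$$

Now use $|e^z-1-z|\le|z|^2e^{|z|}$ in (12). The factors $\varphi_k(s)$ and $\varphi_l(t)$ act as diagonal matrices, so (14), (15) and (17) yield

$$
\|K(s,t)\|\le C|st|\exp\big(-\tfrac12\operatorname{Re}(s^2+t^2)+0.02(|s|^2+|t|^2)\big). \tag{18}
$$

The real part is included for later use. By (16) and (17), $\|K-K^0\|\to0$ for each fixed $(s,t)$. The matrix $K^0$ obeys (18) on all of $\mathbb R^2$. By dominated convergence, the central region contributes $o(1)$ to (10), and so does $K^0$ outside it.

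### D. The Outer Region

Let $\varrho^2=s^2+t^2$ and $k\ne l$. The numbers $z_j=sa_{kj}+ta_{lj}$ satisfy $z_j^2\le2\delta^2\varrho^2$ and $\sum_jz_j^2\ge\varrho^2/2$. Applying (7) to both terms of $K_{kl}$ gives

$$
|K_{kl}|\le2(1+2\delta^2\varrho^2)^{-b/(4\delta^2)}. \tag{19}
$$

The Cauchy–Schwarz inequality also gives $|K_{kl}|\le\min(1,|s|)\min(1,|t|)$.

If $|s|+|t|>z_0/\delta$, then $2\delta^2\varrho^2\ge z_0^2$. The geometric mean of the two bounds then gives

$$
|K_{kl}|\,w(s)w(t)\le Ce^{-c/\delta^2}\,\frac{1+|s|^{-1/2}}{1+\delta^2s^2}\cdot\frac{1+|t|^{-1/2}}{1+\delta^2t^2}.
$$

Since $\|K\|\le p\max_{k,l}|K_{kl}|$, the contribution of $K$ on this region is at most $Cp\,\delta^{-2}e^{-c/\delta^2}$. This tends to zero by (4), which proves (10). $\square$

## Appendix C: Proof of Theorem 2

### A. Reduction to a Matrix Problem

Let $\mathcal S$ be admissible. The projections of $h_1$ and $h_2$ onto $\mathcal S$ are centered. They are also orthogonal, because one is odd and the other even. Let $\tilde u_k$ and $\tilde v_k$ be the coordinates of $g_k$ along the normalized projections. Then $u=\theta_1\tilde u$, $v=\theta_2\tilde v$, and $|\tilde u|^2+|\tilde v|^2\le\|g\|^2$. Every pair $(\tilde u,\tilde v)$ is realized by some $g$ with equality.

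Under (4), Theorem 1 shows that (3) equals $1+\mathcal N(\tilde u,\tilde v)/\|g\|^2+o(1)$ uniformly, where

$$
\mathcal N=\theta_1^2\,\tilde u^\top(R-I)\tilde u+\sqrt2\,\gamma\theta_1\theta_2\,\tilde u^\top AP^\top\tilde v+\theta_2^2\frac{\beta-3}2|P^\top\tilde v|^2 . \tag{20}
$$

After relabeling the innovations, $\mathbf X=\Psi\varepsilon$ with $\Psi_{ij}=\psi_{j-i}$, for $i\in\mathcal I=\{0,\dots,p-1\}$ and $j\in\mathbb Z$. Define

$$
\mathbf e=p^{-1/2}\mathbf 1\in\mathbb R^p,\qquad \mathbf w=p^{-1/2}\mathbf 1_{\mathcal I}\in\ell^2(\mathbb Z),\qquad \tau_j=\sum_n|\psi_n|\,|\mathbf 1_{\mathcal I}(j-n)-\mathbf 1_{\mathcal I}(j)|.
$$

The $\tau_j$ are bounded, and $\sum_j\tau_j\le2\sum_n|\psi_n|\min(|n|,p)=o(p)$. Consequently

$$
\sum_j\tau_j^2=o(p),\qquad \Psi^\top\mathbf e=\hat\psi(0)\,\mathbf w+o(1). \tag{21}
$$

### B. Bounds

Here $A=W\Psi$, so $R=I$ and $\delta\le\|\psi\|_1\max|W_{kj}|$. Thus (4) holds. With $\mathbf z_j=((A^\top\tilde u)_j,(P^\top\tilde v)_j)^\top$, formula (20) becomes

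$$
\mathcal N=\sum_j\mathbf z_j^\top(\Pi_{\mathcal S}-I)\mathbf z_j .
$$

Both $A$ and $P$ have norm at most $1$, so $\sum_j|\mathbf z_j|^2\le\|g\|^2$. Since $\pi_-(\mathcal S)\le1\le\pi_+(\mathcal S)$, we obtain

$$
\pi_-(\mathcal S)-o(1)\le\alpha_-\le\alpha_+\le\pi_+(\mathcal S)+o(1).
$$

### C. Attainment

The operator $Q=A^\top A$ is the orthogonal projection onto the row space of $\Psi$. By (21), $Q\mathbf w=\mathbf w+o(1)$.

Since $1/\hat\psi$ is bounded, each innovation is an $L^2$ limit of finite linear combinations of the observations. By stationarity, for each $\epsilon>0$ there is $n$ such that $Q_{jj}\ge1-\epsilon$ whenever $n\le j<p-n$. Moreover $0\le Q_{jj}\le1$ and $\sum_jQ_{jj}=p$. It follows that $\sum_j|Q_{jj}-\mathbf 1_{\mathcal I}(j)|^2=o(p)$. As $(P^\top\mathbf 1)_j=Q_{jj}$, we get $P^\top\mathbf e=\mathbf w+o(1)$.

Let $(a,a')$ be a unit eigenvector of $\Pi_{\mathcal S}$ for $\pi_\pm(\mathcal S)$. Take $\tilde u=aA\mathbf w$ and $\tilde v=a'\mathbf e$. Then $|\tilde u|^2+|\tilde v|^2=1+o(1)$ and $\mathcal N=\pi_\pm(\mathcal S)-1+o(1)$. Both bounds are therefore attained in the limit. $\square$

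## Appendix D: Proof of Theorem 3

Here $A=D^{-1/2}U\Psi$. For matrices, $o(1)$ refers to the operator norm.

### A. The Correlation Matrix

Extend $U_{kj}$ to all $j\in\mathbb Z$ by its defining formula. The extension is $2p$-periodic and invariant under $j\mapsto-1-j$. It is an eigenfunction of convolution with $\Gamma$, with eigenvalue $f(\omega_k)$. Hence $F_p=U^\top\operatorname{diag}(f(\omega_k))U$ has entries

$$
(F_p)_{ij}=\sum_{n\in\mathbb Z}\big(\Gamma_{i-j+2pn}+\Gamma_{i+j+1+2pn}\big).
$$

Let $H_p$ be the leading $p\times p$ block of $H$, and let $J$ reverse the coordinates. Then

$$
F_p=T_p+H_p+JH_pJ+o(1), \tag{22}
$$

because the omitted terms form a symmetric matrix with absolute row sums at most $\sum_{|n|>p}|\Gamma_n|$.

Since $\Gamma\in\ell^1$, the operator $H$ is a norm limit of finitely supported matrices. The entries of $U$ are $O(p^{-1/2})$. Therefore $H_p$ and $JH_pJ$ map each row of $U$ to a vector of norm $o(1)$, uniformly over the rows. By (22), all columns of $UT_pU^\top-\operatorname{diag}(f(\omega_k))$ have norm $o(1)$.

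As $f$ is bounded above and away from zero, it follows that $D=\operatorname{diag}(f(\omega_k))+o(1)$, $r\to0$, $\|R\|=O(1)$ and $\delta=O(p^{-1/2})$. So (4) holds. Since $J$ commutes with $F_p$,

$$
U^\top RU=I-B_p-JB_pJ+o(1),\qquad B_p=F_p^{-1/2}H_pF_p^{-1/2}.
$$

Extend $F_p$ to $\ell^2(\mathbb N_0)$ by $(\min f)I$, and extend $H_p$ by zero. The $F_p$ have spectra in $[\min f,\max f]$. By (22), applied to each basis vector, they converge strongly to $F=T+H$. Hence $F_p^{-1/2}\to F^{-1/2}$ strongly. As $H_p\to H$ in norm and $H$ is compact, $B_p\to B=F^{-1/2}HF^{-1/2}$ in norm.

Positivity of $F$ gives $\sigma_n>-1$. The nonzero eigenvalues of $B$ are $\sigma_n/(1+\sigma_n)$, because $Hx=\sigma Tx$ is equivalent to $Hx=\frac{\sigma}{1+\sigma}Fx$.

Approximate $B$ in norm by its leading $n\times n$ block. For $p>2n$, this block and its reflection by $J$ act on disjoint coordinates. By Weyl's inequality, the $i$-th smallest and largest eigenvalues of $R-I$ converge to those of $(-B)\oplus(-B)$, padded with zeros.

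### B. The Matrix $P$

We have $(U\Psi)_{kj}=\sum_n\psi_nU_{k,j-n}\mathbf 1_{\mathcal I}(j-n)$. Replacing $\mathbf 1_{\mathcal I}(j-n)$ by $\mathbf 1_{\mathcal I}(j)$ gives

$$
a_{kj}=\sqrt{f(\omega_k)/D_{kk}}\;d_k\cos(\omega_kj+\chi_k)\,\mathbf 1_{\mathcal I}(j)+O(p^{-1/2}\tau_j),
$$

for phases $\chi_k$ with $\chi_0\in\{0,\pi\}$. Squaring, we obtain

$$
P_{kj}=\frac{f(\omega_k)}{D_{kk}}\cdot\frac{1+\mathbf 1_{k\ge1}\cos(2\pi kj/p+2\chi_k)}p\,\mathbf 1_{\mathcal I}(j)+O(\tau_j/p).
$$

The error matrix has Frobenius norm $o(1)$ by (21). The cosine term has norm $O(p^{-1/2})$, since $(p^{-1/2}e^{2\pi ikj/p})$ is unitary. Hence $P=\mathbf e\mathbf w^\top+o(1)$.

By (21), row $0$ of $A$ is $\pm\mathbf w+o(1)$. With $\mathbf e_0$ the first coordinate vector, it follows that $A\mathbf w=\pm R\mathbf e_0+o(1)=\pm\mathbf e_0+o(1)$.

### C. Assembly

With $\mathbf z=(\tilde u_0,\pm\mathbf e^\top\tilde v)^\top$, formula (20) now reads

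$$
\mathcal N=\theta_1^2\,\tilde u^\top(R-I)\tilde u+\mathbf z^\top(\Pi_{\mathcal S}-I)\mathbf z+o(1)\big(|\tilde u|^2+|\tilde v|^2\big).
$$

Setting row and column $0$ of $R-I$ to zero changes it by at most $2r$ in norm. The two forms then act on orthogonal subspaces, and both vanish on a further subspace of dimension $p-1$. The min–max principle and the first subsection give the list $\mathcal L$. All errors are uniform in $\mathcal S$ because $\theta_1,\theta_2\le1$. $\square$

## Appendix E: Proof of Theorem 4

### A. Smooth Strongly Log-Concave Innovations

Condition (4) holds in both settings. Let $q_{kl}$ be the density of $(Y_k,Y_l)$. Let $\mathcal K(x,y)$ be the matrix with zero diagonal and off-diagonal entries

$$
\mathcal K_{kl}(x,y)=\frac{q_{kl}(x,y)-q_k(x)q_l(y)}{\sqrt{q_k(x)q_l(y)}}.
$$

Put $x_*=z_0/(4\delta)$. We will prove that, for large $p$,

$$
\|\mathcal K(x,y)\|\le Cp\,e^{-c(x^2+y^2)}\ \text{ on }\mathbb R^2,\qquad \|\mathcal K(x,y)\|\le Ce^{-(x^2+y^2)/5}\ \text{ on }[-x_*,x_*]^2. \tag{23}
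$$

*Deduction of (i).* By (4) and (23), the integral of $\|\mathcal K\|^2$ outside $[-L,L]^2$ is at most $Ce^{-cL^2}+o(1)$, with constants independent of $L$. Take centered $g_k\in L^2(Y_k)$ with $\sum_k\operatorname{Var}g_k(Y_k)=1$, and replace each by $g_k\mathbf 1_{[-L,L]}\in\mathcal F_L$. The variances do not increase. By Cauchy–Schwarz, the sum of the cross-covariances changes by at most the square root of that integral.

Since $\alpha_-\le1\le\alpha_+$, it follows that $\alpha_\pm^*$ lie within $Ce^{-cL^2}+o(1)$ of the values $\alpha_\pm$ for $\mathcal S=\mathcal F_L$. Apply Theorem 2 or 3, and then let $L\to\infty$.

*The first bound in (23).* Suppose first that $Y_k$ and $Y_l$ are finite sums, and write $q_{kl}=e^{-\Phi}$. Bounds of the form $cI\preceq\nabla^2(-\log\text{density})\preceq CI$ pass to marginals. For the lower bound this is a theorem of Brascamp and Lieb [13]. The upper bound holds because the marginal Hessian is a conditional mean of a Hessian block minus a covariance matrix. As $|R_{kl}|\le0.01$, we get $c_1I\preceq\nabla^2\Phi\preceq C_1I$.

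The minimizer $\mathbf m$ of $\Phi$ is bounded. Indeed, $\mathbf y=(Y_k,Y_l)$ is centered, and integration by parts gives

$$
c_1|\mathbf m|^2\le c_1\mathbb E|\mathbf y-\mathbf m|^2\le\mathbb E\langle\nabla\Phi(\mathbf y),\mathbf y-\mathbf m\rangle=2 .
$$

Thus $q_{kl}$ and its marginals have uniform Gaussian upper bounds. Furthermore,

$$
q_k(x)=\int e^{-\Phi(x,y+h)}dh\ge q_{kl}(x,y)\int e^{-h\Phi_y-C_1h^2/2}dh=c\,q_{kl}(x,y)\,e^{\Phi_y^2/(2C_1)},
$$

and likewise for $q_l(y)$. Multiplying the two inequalities gives

$$
\frac{q_{kl}(x,y)^2}{q_k(x)q_l(y)}\le Ce^{-|\nabla\Phi|^2/(2C_1)}\le Ce^{-c(x^2+y^2)} .
$$

For infinite sums, apply these bounds to long truncations. Their densities converge uniformly, by (7) and Fourier inversion. Each entry of $\mathcal K$ is therefore at most $Ce^{-c(x^2+y^2)}$ in absolute value, which proves the first bound.

*The second bound in (23).* Now $\varphi$ is entire. Choose $z_0$ so that $\ell$ is analytic, with $|\ell''+1|\le0.01$, on the complex disc $|z|\le z_0$. The derivation of (18) is then valid for complex $s,t$ with $|s|+|t|\le z_0/\delta$. Fourier inversion after exponential tilting gives

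$$
q_{kl}(x,y)-q_k(x)q_l(y)=\frac{e^{-x^2-y^2}}{4\pi^2}\iint e^{-isx-ity}K_{kl}(s-ix,t-iy)\,ds\,dt. \tag{24}
$$

Let $|x|,|y|\le x_*$. By (18), the region $|s|+|t|\le z_0/(2\delta)$ contributes at most $Ce^{0.53(x^2+y^2)}$ to the norm of the matrix integral.

For the remaining region, decrease $b$ so that

$$
|\varphi(z-ih)|\le\varphi(-ih)\,(1+z^2)^{-b}\qquad\text{for real $z,h$ with }|h|\le z_0/2 .
$$

For small $z$ this follows from the bound on $\ell''$. For large $z$ it holds because the tilted densities are unimodal and uniformly bounded, so their characteristic functions are $O(1/|z|)$. In between it follows by compactness.

Consequently (19) holds for $K_{kl}(s-ix,t-iy)$ with an extra factor $e^{0.52(x^2+y^2)}$. As in Appendix B-D, the remaining region contributes $o(1)e^{0.52(x^2+y^2)}$. The matrix with off-diagonal entries (24) therefore has norm at most $Ce^{-0.47(x^2+y^2)}$.

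It remains to bound $q_k$ from below. The function $\Xi(h)=\log\mathbb Ee^{hY_k}$ has $\Xi''\in[0.99,1.01]$ for $|h|\le z_0/\delta$. For $|x|\le x_*$, choose $h$ in this range with $\Xi'(h)=x$. Then $hx-\Xi(h)\le x^2/1.98$.

The tilted density $e^{hy-\Xi(h)}q_k(y)$ is log-concave, with mean $x$ and variance at most $1.01$. Its maximum is at least $c$, by Chebyshev's inequality. A log-concave density on $\mathbb R$ is at least $e^{-1}$ times its maximum at its mean [14]. Hence $q_k(x)\ge ce^{-0.51x^2}$. Since $0.47-0.255>1/5$, the second bound follows. $\square$

### B. Power Tails

Fix $p\ge2$ and let $1<a<m/2$. Since $|U_{kj}|=|U_{k,p-1-j}|$, the $p$ vectors $(|U_{kj}|^a)_j$ lie in a space of dimension $\lceil p/2\rceil<p$. Choose a unit vector $(c_k)$ with $\sum_kc_k|U_{kj}|^a=0$ for all $j$, and put $g_k(y)=c_k|y|^a$. Then

$$
\sum_kg_k(Y_k)=\sum_kc_k\Big(\Big|\sum_jU_{kj}\varepsilon_j\Big|^a-\sum_j|U_{kj}\varepsilon_j|^a\Big).
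$$

Comparing both sums with their largest term gives

$$
\Big|\,\Big|\sum_jz_j\Big|^a-\sum_j|z_j|^a\Big|\le C_{p,m}\sum_{i\ne j}|z_i|^{a-1}|z_j| .
$$

By independence and $2a-2<m-2$, the variance of $\sum_kg_k(Y_k)$ stays bounded as $a\uparrow m/2$.

On the other hand, conditional Jensen gives $\mathbb E|Y_k|^{2a}\ge p^{-a}\,\mathbb E|\varepsilon|^{2a}\to\infty$, while $\mathbb E|Y_k|^a$ stays bounded. The denominator of (3) diverges, so $\alpha_-^*=0$.

Continuous compactly supported functions are dense in each $L^2(Y_k)$, and splines on wide, fine grids approximate them uniformly. Hence $\alpha_-\to0$ along such grids, while $\alpha_+\ge1$. $\square$

### C. Infinite Fourth Moment

Choose $g\in\mathcal S$ with $\operatorname{Var}g(Z)=1$ and $\mathbb E[g(Z)h_2(Z)]=\theta_2$. For large $n$, let

$$
\chi_n(y)=(y^2-a_n-b_ny)\mathbf 1_{|y|\le n},
$$

where $(a_n,b_n)$ minimizes $s_n=\mathbb E\chi_n(\varepsilon)^2$. Then $\chi_n(\varepsilon)$ is orthogonal to $1$ and to $\varepsilon$, and $\mathbb E[\varepsilon^2\chi_n(\varepsilon)]=s_n$.

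We have $s_n\to\infty$. Otherwise $(a_n,b_n)$ would have a convergent subsequence, and Fatou's lemma would give $\varepsilon^2\in L^2$.

Let $G_{kj}(z)=\mathbb Eg(Y_k-U_{kj}\varepsilon_j+z)$. For large $p$,

$$
G_{kj}''(z)=\frac1{2\pi}\int\hat g(s)(is)^2e^{isz}\prod_{j'\ne j}\varphi(sU_{kj'})\,ds .
$$

By (7), the product is at most $(1+cs^2)^{-2}$ in modulus. Dominated convergence gives $G_{kj}''(z)\to\sqrt2\,\theta_2$ as $p\to\infty$ and $z\to0$, uniformly in $k$ and $j$. For fixed $n$, Taylor's formula yields

$$
\operatorname{Cov}\big(g(Y_k),\chi_n(\varepsilon_j)\big)=\mathbb E\big[G_{kj}(U_{kj}\varepsilon)\chi_n(\varepsilon)\big]=U_{kj}^2\big(\theta_2s_n/\sqrt2+o(1)\big).
$$

Sum over $k$ and $j$. Since $\sum_{k,j}U_{kj}^2=p$ and $\operatorname{Var}\sum_j\chi_n(\varepsilon_j)=ps_n$, the Cauchy–Schwarz inequality gives

$$
\operatorname{Var}\sum_kg(Y_k)\ge p\big(\theta_2^2s_n/2-o(1)\big).
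$$

By (8), $\liminf_p\alpha_+\ge\theta_2^2s_n/2$. Letting $n\to\infty$ completes the proof. $\square$
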